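# A Short Proof of the $L_2$ Guarantee for Minimax Instrumental Variable Regression without Saddle Points or Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the penalized minimax estimator of Bennett, Kallus, Mao, Newey, Syrgkanis and Uehara for nonparametric instrumental variable (IV) regression. Their main theorem bounds its $L_2$ error under a source condition and realizability alone, and its proof rests on a saddle point analysis of a Lagrangian. We give a self-contained proof in three displayed lines, with no dual problem, saddle point or best response. The idea is to maximize out the discriminator at the start, which leaves ordinary empirical risk minimization for a risk that grows quadratically. We also settle the constant. The printed value $\sqrt2$ comes from a dropped factor and is false. We prove the theorem with constant $2$ and show that no smaller constant is valid.

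## 1 Introduction

Instrumental variable (IV) regression is a standard way to learn a structural relationship from endogenous data. In the nonparametric version (Newey and Powell, 2003), one observes a regressor $X$, an outcome $Y$ and an instrument $Z$, and seeks a function $h$ with
$$\mathbb E[Y-h(X)\mid Z]=0 .$$
This equation is ill-posed and can have many solutions, so a small residual need not mean a small error in $h$.

Bennett et al. (2023) introduced a minimax estimator over a hypothesis class $\mathcal H$ and a discriminator class $\mathcal G$ that converges in $L_2$ to the least norm solution $h_0$. Their main theorem ("$L_2$ convergence rates", in their Section 5) bounds the error by a constant times $\sqrt{M_n}$, where $M_n$ is the uniform deviation of the empirical objective from its mean. It requires neither a unique solution nor closedness of the classes under conditional expectation.

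Their proof treats the objective as a two-player game. It solves the primal and dual problems over the full $L_2$ spaces, verifies strong duality and characterizes the saddle points. It then passes between a saddle point and the empirical best responses.

We show that the game never has to be solved. Let $R(h)$ be the population objective maximized over $\mathcal G$. Completing a square gives $R(h)-R(h_0)\ge\frac12\|h-h_0\|_2^2$. The estimator minimizes a function within $M_n$ of $R$, so its excess risk is at most $2M_n$. These two facts are the whole proof. Table 1 compares the arguments.

**Table 1.** Two proofs for the same estimator under the same assumptions.

| | Preliminary results used | Finite sample step | Bound |
|---|---|---|---|
| Bennett et al. (2023) | range characterization of $h_0$; primal and dual solutions; strong duality; saddle point characterization; a completed square | six inequalities, with best responses | stated as $\sqrt{2M_n}$; the argument yields $2\sqrt{M_n}$ |
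| This work | a completed square | three inequalities, in $h$ alone | $2\sqrt{M_n}$, with the constant shown optimal |

Our statement differs from the printed one in one respect. The inequality with constant $\sqrt2$ fails already for classes with two elements (Proposition 1). We prove it with the smallest constant for which it is true, keeping the hypotheses, the estimator and $M_n$ unchanged. No convergence rate is affected.

Sections 2 and 3 describe the problem and the estimator. Section 4 states the growth inequality, and Section 5 states the error bounds. Section 6 discusses the relation to the original proof, and Section 7 concludes. The complete proof of the main theorem is Appendix A.1 together with Appendix B.1.

### 1.1 Related Works

The closest work is Bennett et al. (2023), to whom the estimator and the theorem are due. The completed square that we use also occurs in the second proof of their identification theorem. We refer throughout to the February 2023 arXiv version and have not checked the constant in the proceedings version.

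Guarantees of this kind appeared earlier in offline reinforcement learning. Zhan et al. (2022) and Huang and Jiang (2022) obtain $L_2$ bounds under realizability from a strongly convex Lagrangian, and Uehara et al. (2023) treat soft $Q$-functions. These analyses are also organized around a saddle point. For a $1$-strongly convex regularizer, Theorem 2 of Huang and Jiang (2022) has the constant $2$ that we obtain here. Later $L_2$ guarantees for IV regression, such as those of Li et al. (2024), concern other estimators under other assumptions. We know of no earlier proof of the present theorem that dispenses with the saddle point analysis.

Both of our ingredients are classical. The excess risk bound by twice the uniform deviation goes back to Vapnik and Chervonenkis (see Devroye et al., 1996, Chapter 8). When $\mathcal G$ is a ball in $L_2(Z)$, our growth inequality is the one behind exact penalization (Burger and Osher, 2004) and variational source conditions (Hofmann et al., 2007). Our contribution is to observe that these two facts suffice for an arbitrary $\mathcal G$, and to determine the constant. Both facts are proved below.

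## 2 Problem Setup

Let $\mathbb E[Y^2]<\infty$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of both $L_2(X)$ and $L_2(Z)$. Define
$$r_0=\mathbb E[Y\mid Z],\qquad \mathcal Th=\mathbb E[h(X)\mid Z],\qquad \mathcal T^\star g=\mathbb E[g(Z)\mid X].$$
By the tower property, $\langle\mathcal Th,g\rangle=\mathbb E[h(X)g(Z)]=\langle h,\mathcal T^\star g\rangle$. The IV equation reads $\mathcal Th=r_0$, and the target $h_0$ is its solution of least norm.

**Assumption 1 (Source condition).** $r_0=\mathcal T\mathcal T^\star g$ for some $g\in L_2(Z)$.

This makes the target well defined. Indeed, $h_0:=\mathcal T^\star g$ is a solution, and every solution $h$ satisfies $\langle h-h_0,h_0\rangle=\langle\mathcal T(h-h_0),g\rangle=0$. Hence $\|h\|_2^2=\|h_0\|_2^2+\|h-h_0\|_2^2$.

## 3 Penalized Minimax Instrumental Variable Regression

Let $\mathcal H$ and $\mathcal G$ be arbitrary nonempty classes of square integrable functions of $X$ and of $Z$, respectively. Let $\mathbb E_n$ denote the average over i.i.d. observations $(X_i,Y_i,Z_i)_{i=1}^n$. Put
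$$L(h,g)=\mathbb E\big[\tfrac12h(X)^2+(Y-h(X))g(Z)\big],$$
and define $L_n$ in the same way with $\mathbb E_n$ in place of $\mathbb E$. We work with
$$R(h)=\sup_{g\in\mathcal G}L(h,g),\qquad R_n(h)=\sup_{g\in\mathcal G}L_n(h,g),\qquad M_n=\sup_{h\in\mathcal H,\,g\in\mathcal G}|L_n(h,g)-L(h,g)| .$$
The suprema need not be attained. The estimator of Bennett et al. (2023) is any
$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}R_n(h).$$

## 4 Identification of the Least Norm Solution

We use the same two realizability conditions as Bennett et al. (2023).

**Assumption 2 (Realizability in $\mathcal H$).** $h_0\in\mathcal H$.

**Assumption 3 (Realizability in $\mathcal G$).** $\mathcal T^\star\bar g_0=h_0$ for some $\bar g_0\in\mathcal G$.

The first result is a quantitative form of their key identification theorem.

**Theorem 1 (Quadratic growth).** *Under Assumptions 1–3, $R(h_0)=\frac12\|h_0\|_2^2$ and*
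$$R(h)\ \ge\ R(h_0)+\tfrac12\|h-h_0\|_2^2\qquad\text{for all }h\in L_2(X).$$
*In particular, $h_0$ is the unique minimizer of $R$ over $\mathcal H$, as an element of $L_2(X)$.*

The reason is that all discriminators give the same value at $h_0$. At any other $h$, the single discriminator $\bar g_0$ already exposes the squared distance to $h_0$.

## 5 Finite Sample Guarantees

We can now state the main theorem. It holds for every realization of the sample.

**Theorem 2 ($L_2$ error bound).** *Under Assumptions 1–3,*
$$\|\hat h-h_0\|_2\ \le\ 2\sqrt{M_n}=2\sqrt{\sup_{h\in\mathcal H,\,g\in\mathcal G}\Big|(\mathbb E_n-\mathbb E)\big[(Y-h(X))g(Z)+\tfrac12h(X)^2\big]\Big|}\,.$$

The constant cannot be lowered, even if the bound is only required to hold with high probability.

**Proposition 1 (Optimality of the constant).** *Let $c\in(0,2)$, $n\ge1$ and $\delta\in(0,1)$. There are bounded variables $(X,Y,Z)$ and two-element classes $\mathcal H,\mathcal G$ satisfying Assumptions 1–3 such that, with probability at least $1-\delta$, the estimator is unique and $\|\hat h-h_0\|_2>c\sqrt{M_n}$.*

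Any uniform law of large numbers turns Theorem 2 into a convergence statement. For finite classes we recover the $n^{-1/4}$ rate of Bennett et al. (2023).

**Corollary 1.** *Let Assumptions 1–3 hold with $\mathcal H,\mathcal G$ finite. Suppose $|Y|\le C_Y$, $|h|\le C_{\mathcal H}$ for $h\in\mathcal H$, and $|g|\le C_{\mathcal G}$ for $g\in\mathcal G$. Put $K=\frac12C_{\mathcal H}^2+(C_Y+C_{\mathcal H})C_{\mathcal G}$. Then, with probability at least $1-\delta$,*
$$\|\hat h-h_0\|_2\le2\sqrt K\left(\frac{2\ln(2|\mathcal H||\mathcal G|/\delta)}{n}\right)^{1/4}.$$

The same argument also covers classes that are only approximately realizable.

**Theorem 3 (Misspecified classes).** *Let Assumption 1 hold, and let $\|g\|_2\le C_{\mathcal G}$ for all $g\in\mathcal G$. Suppose $h^\dagger\in\mathcal H$ and $g^\dagger\in\mathcal G$ satisfy $\|h^\dagger-h_0\|_2\le\epsilon_h$ and $\|\mathcal T^\star g^\dagger-h_0\|_2\le\epsilon_g$. Then*
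$$\|\hat h-h_0\|_2\le2\epsilon_g+\sqrt{\epsilon_h^2+2(C_{\mathcal G}+\|h_0\|_2)\epsilon_h+4M_n}\,.$$

The corresponding bound of Bennett et al. (2023) scales as $\sqrt{\epsilon_g}$, whereas this one is linear in $\epsilon_g$. They measure $\epsilon_g$ by the distance from $g^\dagger$ to $\{g:\mathcal T^\star g=h_0\}$. Their condition implies ours, because $\mathcal T^\star$ is a contraction by Jensen's inequality.

## 6 Discussions

### 6.1 Comparison to Bennett et al. (2023)

The original argument tracks three discriminators: $\bar g_0$ and the empirical best responses to $\hat h$ and to $h_0$. Two of its six inequalities appeal to the saddle point property, which is established through strong duality in their Section 4.2. In our argument, $\bar g_0$ is used once, as a test point in a supremum, and no discriminator is selected in the finite sample step. Their characterization of the saddle points explains where the estimator comes from, but the error bound does not depend on it.

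The discrepancy in the constant has a single cause. The second proof of their identification theorem correctly arrives at
$$L(h,\bar g_0)-L(h_0,\bar g_0)=\tfrac12\|h-h_0\|_2^2 .$$
The next display restates this identity without the factor $\frac12$, and the proof of the main theorem uses the restated form. Restoring the factor gives $2\sqrt{M_n}$.

### 6.2 The Role of Saddle Points

Our proof uses Assumption 3 only through the inequality $\sup_{g\in\mathcal G}\langle u,\mathcal T^\star g\rangle\ge\langle u,h_0\rangle$ for $u\in L_2(X)$. By linearity and continuity, this holds whenever $h_0$ lies in the closed convex hull of $\mathcal T^\star\mathcal G$. Theorems 1 and 2 therefore hold under that weaker condition, with the same proofs. Convex hull conditions on discriminators are familiar from Uehara et al. (2020), and Lin and Syrgkanis (2026) use one for a moment-constrained IV estimator.

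Under the weaker condition, the game on $\mathcal H\times\mathcal G$ may have no saddle point. Take $X=Z=0$, $Y=1$, $\mathcal H=[-2,2]$ and $\mathcal G=\{-2,2\}$, so that $h_0=1$ and $L(h,g)=\frac12h^2+(1-h)g$. Then
$$\min_{h\in\mathcal H}\max_{g\in\mathcal G}L(h,g)=\tfrac12,\qquad \max_{g\in\mathcal G}\min_{h\in\mathcal H}L(h,g)=\max_{g=\pm2}\big(g-\tfrac12g^2\big)=0 .$$
Our proof applies directly despite this duality gap.

## 7 Conclusion

The penalized minimax IV estimator is an empirical risk minimizer whose population risk grows quadratically around the least norm solution. This gives identification, the $L_2$ bound with its optimal constant, and a bound under misspecification, all without duality. Proposition 1 concerns only the constant in front of $\sqrt{M_n}$. We have not addressed whether the resulting rates are minimax optimal for particular classes.

## A Proof in Section 4

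### A.1 Proof of Theorem 1

Since $\mathbb E[Y-h_0(X)\mid Z]=0$, we may replace $Y$ by $h_0(X)$ in $L$. Conditioning on $X$ then gives
$$R(h)=\tfrac12\|h\|_2^2+\sup_{g\in\mathcal G}\langle h_0-h,\mathcal T^\star g\rangle .\tag{1}$$
Thus $R(h_0)=\frac12\|h_0\|_2^2$, and taking $g=\bar g_0$ gives
$$R(h)\ \ge\ \tfrac12\|h\|_2^2+\langle h_0-h,h_0\rangle\ =\ R(h_0)+\tfrac12\|h-h_0\|_2^2 .\tag{2}$$
∎

## B Proofs in Section 5

### B.1 Proof of Theorem 2

We may assume $M_n<\infty$. Changing every term of a supremum by at most $M_n$ changes the supremum by at most $M_n$. Since $\hat h$ minimizes $R_n$ over $\mathcal H$ and $h_0\in\mathcal H$,
$$R(\hat h)\ \le\ R_n(\hat h)+M_n\ \le\ R_n(h_0)+M_n\ \le\ R(h_0)+2M_n .\tag{3}$$
By (2), $\frac12\|\hat h-h_0\|_2^2\le2M_n$. ∎

### B.2 Proof of Proposition 1

Choose $b\in(c^2,4)$ and put $p=\delta/n$. Let $X=Z=0$, so that functions are real numbers and $\mathcal T=\mathcal T^\star$ is the identity. Let $Y=1-b+bB/p$, where $B$ is Bernoulli with mean $p$. Then $\mathbb E[Y]=1$, so $r_0=h_0=\bar g_0=1$. Assumptions 1–3 hold for
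$$\mathcal H=\{1,\,1-b\},\qquad\mathcal G=\{-1,\,1\}.$$

With probability at least $1-np=1-\delta$, every $Y_i$ equals $1-b$. On this event $L_n(h,g)-L(h,g)=-bg$, so $M_n=b$. Moreover $R_n(h)=\frac12h^2+|1-b-h|$, so
$$R_n(1)-R_n(1-b)=\tfrac12+b-\tfrac12(1-b)^2=\tfrac12b(4-b)>0 .$$
Hence $\hat h=1-b$ is the unique minimizer, and $\|\hat h-h_0\|_2=b>c\sqrt b=c\sqrt{M_n}$. ∎

For example, $b=3$ gives an error of $3$, while $\sqrt{2M_n}=\sqrt6$.

### B.3 Proof of Corollary 1

Hoeffding's inequality (Hoeffding, 1963) states that an average of $n$ i.i.d. variables in $[-K,K]$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/(2K^2)}$. Each $L_n(h,g)$ is such an average. A union bound over $\mathcal H\times\mathcal G$ gives $M_n\le K\sqrt{2\ln(2|\mathcal H||\mathcal G|/\delta)/n}$ with probability at least $1-\delta$. Now apply Theorem 2. ∎

### B.4 Proof of Theorem 3

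Identity (1) does not use realizability. Completing the square in it gives
$$R(h)-R(h_0)=\tfrac12\|h-h_0\|_2^2+\sup_{g\in\mathcal G}\langle h_0-h,\mathcal T^\star g-h_0\rangle .\tag{4}$$
As in (3), $R(\hat h)\le R(h^\dagger)+2M_n$. Write $d=\|\hat h-h_0\|_2$. We bound (4) from below at $\hat h$ by taking $g=g^\dagger$, and from above at $h^\dagger$ using $\|\mathcal T^\star g-h_0\|_2\le C_{\mathcal G}+\|h_0\|_2$. By the Cauchy–Schwarz inequality,
$$d^2-2\epsilon_gd\ \le\ \epsilon_h^2+2(C_{\mathcal G}+\|h_0\|_2)\epsilon_h+4M_n=:A .$$
Therefore $d\le\epsilon_g+\sqrt{\epsilon_g^2+A}\le2\epsilon_g+\sqrt A$. ∎
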